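# Turnpike properties of exactly optimal trajectories: finite horizon, infinite horizon and strict dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider undiscounted, unconstrained optimal control problems in $n$ dimensions with $C^2$ data, control affine dynamics, and a cost that is quadratic and strictly convex in the control. Optimal values and trajectories of bounded cost are assumed bounded, uniformly in the horizon. In addition, either the linearization at the equilibrium is stabilizable with injective input matrix, or the value functions are uniformly Lipschitz. We show that a pointwise turnpike estimate for one optimal trajectory per initial state holds on finite horizons if and only if it holds on the infinite horizon. Both are equivalent to strict dissipativity along all trajectories and to the robust $\mathcal{KL}$-turnpike property. The weaker measure turnpike property passes from finite to infinite horizon with a factor $n+1$, but not conversely. For analytic data the passage from infinite to finite horizon costs at most an exponential, and a polynomial family of problems attains this loss. In discrete time the four equivalences hold under the Lipschitz assumption and a twist condition.

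**Keywords:** turnpike property, strict dissipativity, finite horizon optimal control, infinite horizon optimal control, branching of extremals

## 1 Introduction

Over long horizons, the solutions of many optimal control problems travel to an equilibrium, remain close to it, and depart only shortly before the end. This behavior was named the turnpike phenomenon in [2]. It has become a basic tool in model predictive control [8] and in the numerical solution of long horizon problems [17]; see the surveys [5, 18].

Two equivalence theorems organize the theory in discrete time. Grüne, Kellett and Weller [12] proved that the finite and the infinite horizon turnpike properties are equivalent under boundedness assumptions. Grüne and Müller [13] proved that, under controllability assumptions, turnpike behavior is equivalent to strict dissipativity. Both theorems concern *robust* turnpike properties, which are statements about all near optimal trajectories. What one computes, observes, or derives from the maximum principle is the behavior of *optimal* trajectories. It is therefore natural to ask whether these alone carry the same information.

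The relation between strict dissipativity and the turnpike property of optimal trajectories was posed as an open problem in [9]. Linear quadratic problems are treated in [11]. For nonlinear problems, the converse theorems in [7, 6] establish the strict dissipation inequality only along optimal trajectories. The survey [10] notes that in continuous time even the counterpart of [13] was not available in comparable generality. The obstacle is that a problem may have a second regime, just as cheap as the equilibrium, which the observed optimal trajectories avoid. With active constraints, or in general discrete time problems, this does happen (Section 7).

In this paper we show that it cannot happen for smooth, unconstrained, control affine problems with cost quadratic in the control. We use boundedness assumptions like those of [12], together with stabilizability of the linearization (with injective input matrix) or a uniform Lipschitz bound on the value functions. No convexity in the state, controllability or hyperbolicity is needed. The results are as follows.

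- A pointwise turnpike estimate, of any rate, for one optimal trajectory per initial state and horizon is equivalent to its infinite horizon counterpart, to strict dissipativity along all trajectories, and to the robust $\mathcal{KL}$-turnpike property (Theorem 5.5).
- If one only bounds the time spent away from the equilibrium, the finite horizon property implies the infinite horizon one, with the bound multiplied by at most $n+1$ (Theorem 4.4). The converse is false, and neither property implies strict dissipativity (Example 4.5, which has an angle among its states).
- For analytic data, the time that finite horizon trajectories spend away from the equilibrium is at most exponential in the infinite horizon settling time (Theorem 6.1). A polynomial family of problems attains this loss (Example 6.2).

The central fact is that a trajectory which is optimal in the long run can branch at most $n$ times. If it has been running since time $-\infty$, it therefore has no alternatives in its remote past, and must do there what the observed optimal trajectories do. The dimension count behind this fact is the one used by Mietton and Rizzi [14] for normal sub-Riemannian geodesics. Subsolutions and calibrated trajectories are borrowed from weak KAM theory [4].

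Section 2 fixes the setting and Section 3 proves the branching theorem. Sections 4 and 5 treat the measure and the pointwise turnpike properties. Section 6 gives rates for analytic data, Section 7 discusses constraints and discrete time, and Section 8 concludes.

## 2 Setting and preliminaries

We consider the problem of minimizing

$$J_T(x_0,u):=\int_0^T\ell(x(t),u(t))\,dt,\qquad \dot x=f(x,u),\quad x(0)=x_0, \tag{2.1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and

$$f(x,u)=f_0(x)+B(x)u,\qquad \ell(x,u)=\ell_0(x)+\ell_1(x)^\top u+\tfrac12u^\top R(x)u .$$

All coefficients are $C^2$, and $R(x)$ is symmetric and positive definite. In Sections 2–5 some coordinates of $x$ may be angles, and $|x-y|$ then denotes the distance. This does not affect the proofs and is used only in Example 4.5.

A *trajectory* on an interval is a solution $(x,u)$ of the differential equation with $u\in L^2_{loc}$. Its cost on $[s,t]$ is written $J[s,t]$. We set $J_\infty:=\limsup_{T\to\infty}J_T$ and $V_T:=\inf_uJ_T(\cdot,u)$ for $T\in[0,\infty]$. A trajectory is *$\delta$-optimal* if $J_T\le V_T(x_0)+\delta$, and *optimal* if this holds with $\delta=0$.

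We fix an equilibrium $(x^e,u^e)$ and normalize the cost by $\ell(x^e,u^e)=0$. For a trajectory $x$, we let $\mu_\varepsilon(x)$ be the Lebesgue measure of $\{t\mid |x(t)-x^e|>\varepsilon\}$. The letters $c,C$ denote positive constants that may change from line to line.

**Assumption 2.1:** Problem (2.1) satisfies the following conditions.

(i) The functions $V_T$, $T\in[0,\infty]$, are bounded on bounded sets, uniformly in $T$.

(ii) For each bounded set $\mathbb X_b$ and each $\Theta>0$, one bounded set contains all trajectories on $[0,T]$, $T<\infty$, with $x_0\in\mathbb X_b$ and $J_T\le\Theta$.

(iii) At least one of the following holds.

- **(S)** $B(x^e)$ is injective and the pair $(\partial_xf(x^e,u^e),B(x^e))$ is stabilizable.
- **(L)** The functions $V_T$, $T\in[0,\infty]$, are Lipschitz on bounded sets, uniformly in $T$.

Parts (i) and (ii) correspond to [12, Assumption 3.3]. Part (ii) follows from (i) if $\ell\ge c|f|$ for all $u$ and all $x$ outside a ball. Indeed, an excursion to distance $r$ from the ball then costs at least $cr$, and the rest of the trajectory has cost bounded from below. Condition (S) can be checked from the data. Condition (L) covers systems that are not stabilizable.

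Dynamic programming gives, for every trajectory and every finite $t\le T$,

$$V_T(x(0))\le J[0,t]+V_{T-t}(x(t)). \tag{2.2}$$

Hence $\delta$-optimal trajectories satisfy

$$J[s,t]\le V_{T-s}(x(s))-V_{T-t}(x(t))+\delta \qquad (s\le t\le T,\ t<\infty). \tag{2.3}$$

Since one can wait at $x^e$ for free, $T\mapsto V_T(x^e)$ is nonincreasing on $[0,\infty)$.

We call a set of trajectories a *bounded family* if all its states lie in one bounded set and the costs $J[s,t]$ with $t-s\le1$ have a common upper bound. Such a family has the following standard properties.

- Its controls are bounded in $L^2$ on unit intervals, so its states are uniformly equicontinuous. In particular, a member defined on $[0,\infty)$ with $\mu_\varepsilon<\infty$ for all $\varepsilon$ converges to $x^e$.
- Every sequence in it has a subsequence converging to a trajectory, locally uniformly in $x$ and weakly in $L^2_{loc}$ in $u$. The costs $J[s,t]$ are lower semicontinuous under this convergence.

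By (i), (ii) and (2.3), for fixed $\delta$ the $\delta$-optimal trajectories starting in a bounded set form a bounded family, with all horizons $T\le\infty$ included. In particular, optimal trajectories exist for $T<\infty$.

## 3 Branching of optimal trajectories

A locally Lipschitz function $W$ is a *subsolution* if the *defect*

$$D[s,t]:=J[s,t]+W(x(t))-W(x(s))$$

is nonnegative along all trajectories. A trajectory is *calibrated* if its defect vanishes on every subinterval. The defect is additive, and lower semicontinuous in bounded families. Thus concatenations of calibrated trajectories are calibrated, and so are limits of trajectories whose defects tend to zero. If $V_\infty$ is locally Lipschitz, then it is a subsolution by (2.2), and infinite horizon optimal trajectories are calibrated by (2.3).

Let $H(x,p,u):=\ell(x,u)+p^\top f(x,u)$. Its minimizer in $u$ is

$$\kappa(x,p)=-R(x)^{-1}(\ell_1(x)+B(x)^\top p).$$

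An *extremal* is a solution of

$$\dot x=f(x,\kappa(x,p)),\qquad \dot p=-\partial_xH(x,p,\kappa(x,p)). \tag{3.1}$$

The right hand side is $C^1$, so an extremal is determined by its value at one time.

**Lemma 3.1:** Let $W$ be a subsolution, $\mathbb X_b$ a bounded set and $T>0$. There are $\delta_0\in(0,1]$, $C>0$ and a compact set $\mathbb P$ with the following property. For every $\delta\in[0,\delta_0]$ and every trajectory on $[0,T]$ in $\mathbb X_b$ with $D[0,T]\le\delta$, there is an extremal $(\xi,\pi):[0,T]\to\mathbb P$ with

$$\max_{[0,T]}|x-\xi|+\|u-\kappa(\xi,\pi)\|_{L^2}\le C\sqrt\delta .$$

**Proof.** Let first $\delta>0$. The cost is bounded, hence so is $\|u\|_{L^2}$. By Gronwall's lemma there is a uniform $r>0$ such that for $\|v-u\|_{L^2}\le r$ the solution $x_v$ starting at $x(0)$ exists on $[0,T]$ and satisfies $\max|x_v-x|\le C\|v-u\|_{L^2}\le1$.

Mollifying $W$ gives a smooth function $\tilde W$ such that, on the $1$-neighborhood of $\mathbb X_b$, we have $|\tilde W-W|\le\delta$ and $|\nabla\tilde W|$ is bounded independently of $\delta$. The $C^1$ functional

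$$G(v):=J_T(x(0),v)+\tilde W(x_v(T))$$

satisfies $G(v)\ge W(x(0))-\delta$ on the ball of radius $r$, and $G(u)\le W(x(0))+2\delta$. For $3\delta<r^2$, Ekeland's principle [3] gives $v$ with $\|v-u\|_{L^2}\le\sqrt{3\delta}$ and $\|\nabla G(v)\|_{L^2}\le\sqrt{3\delta}$.

Here $e:=\nabla G(v)=\partial_uH(x_v,p,v)$, where $p$ solves $\dot p=-\partial_xH(x_v,p,v)$ with $p(T)=\nabla\tilde W(x_v(T))$. This equation is affine in $p$ with coefficients bounded in $L^1$, so $p$ is uniformly bounded. Moreover $v=\kappa(x_v,p)+R(x_v)^{-1}e$. Thus $(x_v,p)$ solves (3.1) up to an additive error $O(|e|+|e|^2)$, whose $L^1$ norm is $O(\sqrt\delta)$. For small $\delta_0$, Gronwall's lemma shows that the extremal with the same initial value stays within $C\sqrt\delta$ of $(x_v,p)$. This proves the claim for $\delta>0$.

The case $\delta=0$ follows by letting $\delta\to0$ and using compactness of $\mathbb P$. $\square$

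**Theorem 3.2:** Let $W$ be a subsolution and let $(x,u)$ be calibrated on an interval $I$, possibly unbounded. Then there are $\inf I=t_0<t_1<\dots<t_k=\sup I$ with $k\le n+1$ and the following property. Whenever $t_{i-1}<s<t<t_i$, the only calibrated trajectory on $[s,t]$ starting at $x(s)$ is $(x,u)$.

**Proof.** The solutions $p$ on $I$ of $\dot p=-\partial_xH(x(t),p,u(t))$ form an $n$-dimensional affine space. For a compact interval $I'\subset I$, those solutions with $u=\kappa(x,p)$ almost everywhere on $I'$ form an affine subspace. It is nonempty by Lemma 3.1 with $\delta=0$. A decreasing sequence of nonempty affine subspaces is eventually constant. Hence, for $t\in I$,

$$P_t:=\{p\mid u=\kappa(x,p)\text{ a.e. on }I\cap(-\infty,t]\}$$

is a nonempty affine subspace. It decreases with $t$ and its dimension lies in $\{0,\dots,n\}$. So there is a partition with $k\le n+1$ such that $P_t$ is constant on each $(t_{i-1},t_i)$.

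Let $s<t$ lie in one of these intervals, and let $(y,v)$ be calibrated on $[s,t]$ with $y(s)=x(s)$. Extend $(y,v)$ to the left by $(x,u)$. The result is calibrated on $I\cap(-\infty,t]$. By the first paragraph, applied to this trajectory, there is $\tilde p$ such that $(y,\tilde p)$ is an extremal and $v=\kappa(y,\tilde p)$.

Up to time $s$, the function $\tilde p$ agrees with an element $p$ of $P_s$. Since $P_s=P_t$, the pair $(x,p)$ is an extremal on $[s,t]$. The two extremals agree at time $s$, and therefore on $[s,t]$. $\square$

**Corollary 3.3:** For any subsolution, the only calibrated trajectory starting at $x^e$ is the constant one.

**Proof.** The constant trajectory $(x^e,u^e)$ on $[0,\infty)$ is calibrated, and the last interval of its partition is unbounded. The claim follows by time invariance. $\square$

## 4 The measure turnpike property

We begin with the continuous time forms of the properties in [12, Section 3].

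**Definition 4.1:** (finite horizon) The problem has the finite horizon *measure turnpike property* if for each bounded $\mathbb X_b$ and each $\varepsilon>0$ there is $C^{fin}_{\varepsilon,\mathbb X_b}$ such that all optimal trajectories with $x_0\in\mathbb X_b$ and $T<\infty$ satisfy $\mu_\varepsilon(x)\le C^{fin}_{\varepsilon,\mathbb X_b}$.

**Definition 4.2:** (infinite horizon) The problem has the infinite horizon *measure turnpike property* if optimal trajectories for $T=\infty$ exist from every state, and those with $x_0\in\mathbb X_b$ satisfy $\mu_\varepsilon(x)\le C^\infty_{\varepsilon,\mathbb X_b}$, for each bounded $\mathbb X_b$ and each $\varepsilon>0$.

The *robust* versions of these properties require the bound for all $\delta$-optimal trajectories and each $\delta>0$, with constants that may depend on $\delta$.

The next lemma shows that under (S) turnpike behavior itself supplies the Lipschitz bound in (L).

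**Lemma 4.3:** Assume (S). Consider a bounded family of trajectories starting at time $0$ for which $\mu_\varepsilon$ is uniformly bounded for each $\varepsilon>0$. Then there are $c,C>0$ such that for each member $(x,u)$ and each $y_0$ with $|y_0-x(0)|\le c$, there is a trajectory $(y,v)$ starting at $y_0$ with

$$|y(t)-x(t)|\le Ce^{-ct}|y_0-x(0)|,\qquad |J_t(y_0,v)-J_t(x(0),u)|\le C|y_0-x(0)|$$

for all $t$ in the domain of $x$.

**Proof.** Choose $F$ such that $A^e:=\partial_xf(x^e,u^e)+B(x^e)F$ is Hurwitz, and choose $h>0$ with $\|e^{A^eh}\|\le1/4$. Put $v=u+Fz$ with $z=y-x$. As long as $|z|\le1$,

$$\dot z=A(t)z+O\big((1+|u|)|z|^2\big),\qquad A(t):=\partial_xf(x(t),u(t))+B(x(t))F .$$

We claim that there is $\varepsilon>0$ such that the transition matrix of $A(t)$ has norm at most $1/3$ over every interval of length $h$ on which $|x-x^e|\le\varepsilon$. Otherwise there would be a sequence of such pieces, with $\varepsilon\to0$, violating the bound. A subsequence converges to a trajectory with $x\equiv x^e$, whose control is $u^e$ because $B(x^e)$ is injective. Then $A(\cdot)$ converges to $A^e$ weakly in $L^2$, so the transition matrices converge to $e^{A^eh}$. This is a contradiction.

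By equicontinuity and the bound on $\mu_{\varepsilon/2}$, the trajectory leaves the $\varepsilon$-ball on only a bounded number of the intervals $[jh,(j+1)h]$. On each of these, a small $|z|$ grows by at most a fixed factor. Over each of the others it is at least halved. This gives the first estimate. The second follows from $|\ell(y,v)-\ell(x,u)|\le C(1+|u|^2)|z|$. $\square$

Applied to optimal trajectories, the lemma gives $V_T(y_0)\le V_T(x_0)+C|y_0-x_0|$ whenever $|y_0-x_0|\le c$. Hence, if every state in a bounded set has an optimal trajectory with uniformly bounded $\mu_\varepsilon$, for each bounded set, then the corresponding value functions are uniformly Lipschitz on bounded sets.

**Theorem 4.4:** Let Assumption 2.1 hold. Assume that for each bounded $\mathbb X_b$, each $x_0\in\mathbb X_b$ and each $T<\infty$, at least one optimal trajectory satisfies $\mu_\varepsilon(x)\le C^{fin}_{\varepsilon,\mathbb X_b}$ for all $\varepsilon>0$. Then the following statements hold.

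(i) Condition (L) holds, $V_\infty(x^e)=0$, and $V_T-V_\infty$ converges locally uniformly to a constant. A trajectory on $[0,\infty)$ is optimal if and only if it is calibrated for $V_\infty$.

(ii) For each infinite horizon optimal trajectory $x$ there are $0=t_0<\dots<t_k=\infty$, $k\le n+1$, with the following property. For $t_{i-1}<s<t<t_i$, the finite horizon optimal trajectories starting at $x(s)$ converge to $x(s+\cdot)$ uniformly on $[0,t-s]$ as $T\to\infty$.

(iii) Definition 4.2 holds with
$$C^\infty_{\varepsilon,\mathbb X_b}=(n+1)\,C^{fin}_{\varepsilon,\mathbb X_b'},$$
where $\mathbb X_b'$ is the bounded set covered by the infinite horizon optimal trajectories starting in $\mathbb X_b$.

**Proof.** *Step 1: the limit of the value functions.* By (L) or Lemma 4.3, the $V_T$ with $T<\infty$ are uniformly Lipschitz on bounded sets. So $W:=\liminf_{T\to\infty}V_T$ is locally Lipschitz, and it is a subsolution by (2.2).

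Given $x_0\in\mathbb X_b$, choose $T_j\to\infty$ with $V_{T_j}(x_0)\to W(x_0)$. Let $y$ be a limit of the corresponding optimal trajectories from the hypothesis. By (2.3), it satisfies $J[0,t]\le W(x_0)-W(y(t))$, so it is calibrated. Fatou's lemma gives

$$\mu_\varepsilon(y)\le C^{fin}_{\varepsilon,\mathbb X_b}\quad\text{for all }\varepsilon>0, \tag{4.1}$$

and thus $y(t)\to x^e$. By (2.2),

$$V_T(x_0)\le W(x_0)-W(y(t))+V_{T-t}(x^e)+C|y(t)-x^e| .$$

By monotonicity, $V_T(x^e)\to W(x^e)$. Letting $T\to\infty$ and then $t\to\infty$ gives $\limsup_T V_T(x_0)\le W(x_0)$. Hence $V_T\to W$ locally uniformly. By (2.3), every limit of optimal trajectories with $T\to\infty$ is therefore calibrated.

*Step 2: calibrated trajectories.* Let $x$ be calibrated on $[0,\infty)$ with $x(0)\in\mathbb X_b$. For any $t$, continue $x|_{[0,t]}$ by a trajectory from Step 1. The cost of the result tends to $W(x(0))-W(x^e)$. By Assumption 2.1(ii), all such $x$ therefore cover only a bounded set $\mathbb X_b'$.

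Take the partition from Theorem 3.2. For $s\in(t_{i-1},t_i)$, every calibrated trajectory starting at $x(s)$ agrees with $x$ until time $t_i$. This applies to every limit of finite horizon optimal trajectories from $x(s)$, which gives the convergence in (ii). It also applies to the trajectory in (4.1). Letting $s\downarrow t_{i-1}$ and summing over $i$ gives

$$\mu_\varepsilon(x)\le(n+1)C^{fin}_{\varepsilon,\mathbb X_b'} .$$

In particular $x(t)\to x^e$ and $J_\infty=W(x(0))-W(x^e)$.

*Step 3: calibrated means optimal.* Let $x$ be any trajectory with $J_\infty<\infty$. It is bounded by Assumption 2.1(ii), so its total defect $D[0,\infty)$ is finite. A subsequence of the shifts $x(j+\cdot)$ thus converges to a calibrated trajectory, which tends to $x^e$ by Step 2. Hence $x(T_j)\to x^e$ for some $T_j\to\infty$, and

$$J_\infty\ge\lim_j J_{T_j}=D[0,\infty)+W(x(0))-W(x^e).$$

Together with Steps 1 and 2, this shows that $V_\infty=W-W(x^e)$ and that the optimal trajectories are exactly the calibrated ones. All assertions follow. $\square$

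Part (i) shows that the convergence postulated in [12, Assumption 5.3] is automatic here. In contrast to the robust case, the implication in part (iii) cannot be reversed.

**Example 4.5:** Let $\theta$ be an angle, let $y\in\mathbb R$, and consider

$$\dot\theta=1-\cos\theta+u,\qquad \dot y=-y^5-(1-\cos\theta)y+v,\qquad \ell=\tfrac12(u^2+v^2)+y\dot y,$$

where $\dot y$ in the cost stands for the right hand side of its equation. Let $x^e=(0,0)$. With $E_T:=\frac12\int_0^T(u^2+v^2)\,dt$ we have $J_T=E_T+\frac12y(T)^2-\frac12y(0)^2$.

Assumption 2.1 holds with (S). For (ii), note that $y\dot y\le v^2/4$ when $|y|\ge1$. For $T=\infty$ the unique optimal control is $u=v=0$, so Definition 4.2 holds.

We show that Definition 4.1 fails. The curve $\theta(t)=\pi+2\arctan t$ needs no control. Follow it for $|t|\le L$, and join its ends linearly to $0$ and $2\pi$ in unit time. This produces a full turn of duration $2L+2$, with $\int u^2=O(L^{-2})$ and $\int|u|=O(L^{-1})$.

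Starting at $(0,1)$, make $j=\lceil\log T\rceil$ such turns of duration $T/j$, with $v=0$. For large $T$ we get $\int(1-\cos\theta)=2\pi j-\int u\ge j$, so $y(T)\le1/T$. An optimal trajectory from $(0,1)$ therefore has $E_T+\frac12y(T)^2=O(T^{-2}\log^3T)$. By the Cauchy–Schwarz inequality, for large $T$ it satisfies

$$\|u\|_{L^1}+\|v\|_{L^1}+|y(T)|\le T^{-2/5}.$$

Along this optimal trajectory put $A:=\int_0^T(1-\cos\theta)\,dt$, and let $\bar y$ solve the $y$-equation with the same $\theta$ and $v=0$. The right hand side is decreasing in $y$, so $|y-\bar y|\le\|v\|_{L^1}$ and $\bar y(T)\le T^{-2/5}$. On the other hand, $\bar y^{-4}$ solves a linear equation, which gives $\bar y(T)\ge e^{-A}(1+4T)^{-1/4}$. Hence $A\ge c\log T$.

The angle advances by at least $A-1$, so it crosses the arc $[\pi/2,3\pi/2]$ at least $c\log T$ times. Each crossing takes at least time $(\pi-1)/2$. Thus $\mu_1(x)\ge c\log T$.

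If we delete $y$ and $v$, then $u=0$ is the unique optimal control for every $T\le\infty$, and both Definitions 4.1 and 4.2 hold. Yet the turns above are closed loops of arbitrarily small cost. So the problem has no robust turnpike property, and it is not strictly dissipative for any storage function. This mechanism is familiar in weak KAM theory.

## 5 Turnpike with pointwise estimates

The last example exploits excursions that occur arbitrarily late. The usual pointwise estimates, of which the exponential turnpike property is a special case, exclude them. We write $\mathcal L$ for the continuous functions on $[0,\infty)$ that decrease strictly to $0$, with $\gamma(\infty):=0$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning.

**Definition 5.1:** (finite horizon) The problem has the finite horizon *pointwise turnpike property* if for each bounded $\mathbb X_b$ there is $\gamma\in\mathcal L$ such that, for each $x_0\in\mathbb X_b$ and $T<\infty$, at least one optimal trajectory satisfies

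$$|x(t)-x^e|\le\gamma(t)+\gamma(T-t)\quad\text{for all }t\in[0,T].$$

**Definition 5.2:** (infinite horizon) The problem has the infinite horizon *pointwise turnpike property* if for each bounded $\mathbb X_b$ there is $\gamma\in\mathcal L$ such that, for each $x_0\in\mathbb X_b$, at least one optimal trajectory for $T=\infty$ satisfies $|x(t)-x^e|\le\gamma(t)$ for all $t\ge0$.

These definitions say nothing about other optimal trajectories or about near optimal ones, and they do not require stability of $x^e$. The next two definitions concern far larger sets of trajectories. The first combines continuous time forms of [12, Definitions 5.1 and 5.2].

**Definition 5.3:** (robust estimate) The problem has the *robust $\mathcal{KL}$-turnpike property* if for each bounded $\mathbb X_b$ there are $\phi\in\mathcal{KL}$, $\gamma\in\mathcal L$ and $\omega\in\mathcal K$ such that, for all $\delta\ge0$ and $T\le\infty$, every $\delta$-optimal trajectory with $x_0\in\mathbb X_b$ satisfies

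$$|x(t)-x^e|\le\phi(|x_0-x^e|,t)+\gamma(T-t)+\omega(\delta).$$

**Definition 5.4:** (strict dissipativity) The problem is *strictly dissipative* if there are a storage function $\lambda$, bounded on bounded sets and continuous at $x^e$, and a continuous $\rho:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$, such that all trajectories satisfy

$$\lambda(x(t))-\lambda(x(s))\le J[s,t]-\int_s^t\rho(|x(r)-x^e|)\,dr\qquad(s\le t). \tag{5.1}$$

On each bounded set, $\lambda$ is bounded from below and $\rho$ dominates a $\mathcal K$-function, as other common definitions require. We can now state the main result.

**Theorem 5.5:** Under Assumption 2.1, the following are equivalent:

(a) the finite horizon pointwise turnpike property;

(b) the infinite horizon pointwise turnpike property;

(c) strict dissipativity;

(d) the robust $\mathcal{KL}$-turnpike property.

These properties imply the robust measure turnpike property on finite and on infinite horizon. Under (S) they are equivalent to either of the two.

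The proof passes through the following intermediate property, in which calibration refers to $W=V_\infty$.

> $(*)$ The function $V_\infty$ is locally Lipschitz. From every state some infinite horizon optimal trajectory converges to $x^e$. Every bounded calibrated trajectory on $(-\infty,0]$ is identically $x^e$.

We first record a consequence of $(*)$. Its proof is a compactness argument of the kind used for robustness of asymptotic stability, see, e.g., [16].

**Lemma 5.6:** Assume Assumption 2.1 and $(*)$. For each bounded $\mathbb X_b$ and $\varepsilon>0$ there is $\delta$, the reciprocal of a positive integer, with the following property. Every trajectory with $x(0)\in\mathbb X_b$ and $D[0,t]\le\delta$ satisfies $|x(t)-x^e|\le\varepsilon$, provided that $t\ge1/\delta$ or $|x(0)-x^e|\le\delta$.

**Proof.** Otherwise there are counterexamples $x_j$ on $[0,t_j]$ for $\delta=1/j$. Continue each by an optimal trajectory converging to $x^e$. The total defect is still at most $1/j$, and the cost tends to a limit not exceeding $V_\infty(x_j(0))-V_\infty(x^e)+1$. By Assumption 2.1(ii), the $x_j$ form a bounded family.

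If $t_j\to\infty$ along a subsequence, then the shifts $x_j(t_j+\cdot)$ have a limit which is bounded and calibrated on $(-\infty,0]$ and satisfies $|x(0)-x^e|\ge\varepsilon$. This contradicts $(*)$.

Otherwise $t_j$ is bounded, so $x_j(0)\to x^e$. A limit of the $x_j$ is then a nonconstant calibrated trajectory starting at $x^e$, which contradicts Corollary 3.3. $\square$

**Proof of Theorem 5.5.** "(a) $\Rightarrow$ (b)": Property (a) implies the hypothesis of Theorem 4.4. Let $T\to\infty$ in the trajectories of Definition 5.1. By Step 1 of the proof of Theorem 4.4, any limit is calibrated, and hence optimal. It satisfies $|x(t)-x^e|\le\gamma(t)$.

"(b) $\Rightarrow(*)$": By (L) or Lemma 4.3, $V_\infty$ is locally Lipschitz. Let $x$ be calibrated on $(-\infty,0]$ with values in a bounded set $\mathbb X_b$, and let $(-\infty,t_1)$ be the first interval given by Theorem 3.2.

Take $s<t<t_1$. The optimal trajectory that Definition 5.2 provides from $x(s)$ is calibrated, so it coincides with $x$ on $[s,t]$. Therefore

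$$|x(t)-x^e|\le\gamma(t-s).$$

Letting $s\to-\infty$ gives $x(t)=x^e$ for all $t<t_1$. By Corollary 3.3, $x\equiv x^e$.

"$(*)\Rightarrow$ (c)": For $i\ge1$, let $\delta_i$ be given by Lemma 5.6 for $\varepsilon=2^{-i}$ and the closed ball of radius $2^i$ around $x^e$. Consider any trajectory on $[0,T]$, and write $D=D[0,T]$. Split $[0,T]$ into at most $1+D/\delta_i$ consecutive intervals, each with defect at most $\delta_i$.

In each of these intervals, apply the lemma from the first time the trajectory lies in the ball of radius $2^i$. It shows that the time spent in

$$A_i:=\{x\mid 2^{-i}<|x-x^e|<2^i\}$$

during this interval is at most $1/\delta_i$. If $|x(0)-x^e|\le\delta_i$, no time is spent in $A_i$ during the first interval. In either case, the total time in $A_i$ is at most

$$\delta_i^{-2}\big(D+|x(0)-x^e|\big).$$

Choose continuous functions $\rho_i:[0,\infty)\to[0,1]$ that are positive exactly on $(2^{-i},2^i)$, and put $\rho:=\sum_{i\ge1}2^{-i}\delta_i^2\rho_i$. Then every trajectory satisfies

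$$\int_0^T\rho(|x-x^e|)\,dt\le D[0,T]+|x(0)-x^e| .$$

Following the available storage construction of Willems [19], define

$$\lambda_0(x_0):=\sup\Big\{\int_0^T\rho(|x-x^e|)\,dt-D[0,T]\Big\},$$

where the supremum is over all $T\ge0$ and all trajectories starting at $x_0$. Then $0\le\lambda_0(x_0)\le|x_0-x^e|$. Concatenation of trajectories gives

$$\lambda_0(x(s))\ge\int_s^t\rho(|x-x^e|)\,dr-D[s,t]+\lambda_0(x(t)).$$

This is (5.1) for $\lambda:=\lambda_0-V_\infty$, which is bounded on bounded sets and continuous at $x^e$.

"(c) $\Rightarrow$ (d)": For fixed $\delta$, the $\delta$-optimal trajectories from $\mathbb X_b$ form a bounded family, and their costs $J[0,t]$ are bounded by (2.3). So (5.1) bounds $\mu_\varepsilon$ uniformly in $T\le\infty$. This proves both robust measure turnpike properties. By Theorem 4.4, (L) holds.

Now let $\delta\le1$. Combining (5.1), (2.3), (L) and the monotonicity of $V_T(x^e)$, we obtain

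$$\int_s^{s'}\rho(|x-x^e|)\,dr\le\delta+C|x(s)-x^e|+C|x(s')-x^e|+\lambda(x(s))-\lambda(x(s')).$$

The right hand side is small if $\delta$ is small and $x(s)$, $x(s')$ are close to $x^e$. By equicontinuity, a passage from distance $\varepsilon/2$ to distance $\varepsilon$ contributes a fixed positive amount to the left hand side. Hence for each $\varepsilon>0$ there is $\eta>0$ such that

$$\delta,\ |x(s)-x^e|,\ |x(s')-x^e|\le\eta\quad\Longrightarrow\quad|x-x^e|\le\varepsilon\ \text{ on }[s,s'].$$

Since $\mu_\eta$ is uniformly bounded, there is $\tau$ such that the trajectory comes within $\eta$ of $x^e$ in every time interval of length $\tau$. Thus $|x(t)-x^e|\le\varepsilon$ whenever $\delta\le\eta$, $T-t\ge\tau$, and either $t\ge\tau$ or $|x_0-x^e|\le\eta$.

Let $\sigma(r)$ be the supremum of $|x(t)-x^e|$ over all $\delta$-optimal trajectories from $\mathbb X_b$ and all times $t$ with

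$$\max\Big\{\delta,\ \frac1{1+T-t},\ \min\Big\{|x_0-x^e|,\frac1{1+t}\Big\}\Big\}\le r .$$

The function $\sigma$ is finite and nondecreasing, and we have just shown that $\sigma(r)\to0$ as $r\to0$. So $\sigma\le\omega$ for some $\omega\in\mathcal K$. Definition 5.3 follows with $\phi(r,t)=\omega\big(\sqrt{r/(1+t)}\big)$ and $\gamma(t)=\omega(1/(1+t))$.

"(d) $\Rightarrow$ (a)": Take $\delta=0$ and recall that finite horizon optimal trajectories exist.

It remains to prove the last assertion. The two robust measure properties are equivalent by the argument of [12, Theorem 3.4]. Indeed, restricting a $\delta$-optimal trajectory, or continuing it by a $1$-optimal infinite one, gives a trajectory of uniformly bounded cost. By Assumption 2.1(i), this trajectory is $\delta'$-optimal for a uniform $\delta'$.

Assume these two properties and (S). We show $(*)$. Its first two parts follow from Theorem 4.4. Suppose that $z$ is bounded and calibrated on $(-\infty,0]$, and not identically $x^e$. After a shift, $z(0)\ne x^e$. Continue $z$ optimally to $\mathbb R$. The trajectories $z(-j+\cdot)$ are optimal by Theorem 4.4(i), so they have uniformly bounded $\mu_\varepsilon$. Hence $z(t)\to x^e$ as $t\to\pm\infty$.

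Let $\eta>0$ be small, and choose $j$ with $|z(-j)-x^e|\le\eta$. By Lemma 4.3, from any point within $\eta$ of $x^e$ we can follow $z(-j+\cdot)$ with error at most $C\eta$, and return to within $\eta$ of $x^e$. The cost is at most $C\eta$, because $z$ is calibrated and $V_\infty$ is Lipschitz.

Concatenate $\lfloor1/\eta\rfloor$ such arcs, starting at $x^e$. The result has cost at most $C$, so it is $\delta$-optimal with $\delta$ independent of $\eta$. For $\varepsilon=|z(0)-x^e|/4$, however, its $\mu_\varepsilon$ tends to infinity as $\eta\to0$. This contradicts the robust finite horizon measure turnpike property. $\square$

## 6 The analytic case

In the proof of "(a) $\Rightarrow$ (b)" the rate $\gamma$ is preserved. In the opposite direction we used compactness and obtained no rate. The difficulty is that the infinite horizon problem has no leaving arc. For analytic data it nevertheless bounds the duration of this arc. In this section there are no angle coordinates, and defects refer to $W=V_\infty$.

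**Theorem 6.1:** Let the coefficients of $f$ and $\ell$ be real analytic. Let Assumption 2.1(i) and (ii) hold, and let $V_\infty$ be locally Lipschitz. Then for each bounded $\mathbb X_b$ there is $C>0$ such that the following holds for all $\varepsilon\in(0,1]$ and all integers $\tau\ge1$.

If from each state in $\mathbb X_b$ some infinite horizon optimal trajectory satisfies $|x(\tau)-x^e|\le\varepsilon$, then every trajectory on $[0,T]$ contained in $\mathbb X_b$ satisfies

$$\mu_{2\varepsilon}(x)\le\varepsilon^{-2}e^{C\tau}\,(1+D[0,T]). \tag{6.1}$$

By (2.3), $\delta$-optimal trajectories from a bounded set have uniformly bounded defect. In the situation of Theorem 5.5, (6.1) thus bounds the constants of the robust finite horizon measure turnpike property by an exponential of the infinite horizon settling time.

**Proof.** *Step 1: a doubling inequality.* Let $\mathbb P$ be compact. We claim that any two extremals $(\xi,\pi),(\tilde\xi,\tilde\pi):[0,2]\to\mathbb P$ satisfy

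$$\max_{[0,2]}|\xi-\tilde\xi|\le C\max_{[0,1]}|\xi-\tilde\xi| . \tag{6.2}$$

Deriving such inequalities from the Noether property is a known technique, see, e.g., [15].

Let $Y$ be the analytic vector field on $\mathbb R^{4n}$ formed by two copies of (3.1), and let $g:=\xi-\tilde\xi$, viewed as a function on $\mathbb R^{4n}$. The ring of analytic germs at a point is Noetherian. So near each point we have $Y^kg=\sum_{j<k}M_jY^jg$ for some $k\ge1$ and analytic matrices $M_j$. Applying $Y$ gives such an identity on the same neighborhood for each larger $k$. By compactness, one $k$ serves on all of $\mathbb P\times\mathbb P$.

Hence $w(t):=\xi(t)-\tilde\xi(t)$ satisfies $|w^{(k)}|\le C\sum_{j<k}|w^{(j)}|$. Put $N:=\sum_{j<k}|w^{(j)}(0)|$. Gronwall's lemma gives $|w|,|w^{(k)}|\le CN$ on $[0,2]$.

For $h\le1$, the Taylor polynomial of $w$ of degree $k-1$ has maximum norm at least $ch^{k-1}N$ on $[0,h]$, by equivalence of norms on polynomials. The remainder is at most $Ch^kN$. A small fixed $h$ therefore gives $N\le C\max_{[0,1]}|w|$, which proves (6.2).

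*Step 2: small defect forces a trajectory near the equilibrium.* Let $x$ be a trajectory on $[0,\tau+1]$ in $\mathbb X_b$ with defect at most $\delta$. Let $y$ agree with $x$ on $[0,1]$, and then follow the optimal trajectory from $x(1)$ given by the hypothesis. Then $y$ has defect at most $\delta$ and stays in a fixed bounded set.

Put $d_j:=\max_{[j,j+1]}|x-y|$, so that $d_0=0$. For $\delta\le\delta_0$, apply Lemma 3.1 to $x$ and to $y$ on $[j,j+2]$. By (6.2), we obtain $d_{j+1}\le C(d_j+\sqrt\delta)$. Thus $d_\tau\le e^{C_1\tau}\sqrt\delta$ for some $C_1>0$. For

$$\delta:=\delta_0\,\varepsilon^2e^{-2C_1\tau}$$

we conclude that $|x(\tau+1)-x^e|\le2\varepsilon$.

*Step 3: counting.* Let $x$ be any trajectory on $[0,T]$ in $\mathbb X_b$. By Step 2, each $t\ge\tau+1$ with $|x(t)-x^e|>2\varepsilon$ satisfies $D[t-\tau-1,t]>\delta$. The integral of $D[t-\tau-1,t]$ over $t\in[\tau+1,T]$ is at most $(\tau+1)D[0,T]$. Hence

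$$\mu_{2\varepsilon}(x)\le(\tau+1)(1+D[0,T]/\delta),$$

and (6.1) follows. $\square$

Suppose that the data depend analytically on a parameter in a compact interval. Then $C$ can be chosen uniformly, provided the local Lipschitz constants of $V_\infty$ and the bounds on infinite horizon optimal trajectories are uniform. To see this, adjoin the parameter as a constant variable in Step 1. In the following family the constant is uniform in this sense, and the exponential loss occurs.

**Example 6.2:** For small $\eta>0$ let

$$h(y):=y\sqrt{(1-y)^2+\eta},\qquad G(y):=\int_0^yh,\qquad g(y,z):=(1-y)^2+(1-z)^2 .$$

Consider the polynomial problem

$$\dot y=u,\qquad\dot z=-(1-y)^2z+v,\qquad \ell=\tfrac12\big(u^2+v^2+h(y)^2\big)+\nabla g^\top f,$$

with $x^e=(0,0)$. Then $J_T=E_T+g(x(T))-g(x(0))$, where $E_T:=\frac12\int_0^T(u^2+v^2+h^2)\,dt$.

A bound on $E_T$ bounds $G(y)$, because $\frac12(u^2+h^2)\ge|uh|$. It also bounds the time during which $y\ge1/2$, and hence it bounds $z$. Assumption 2.1 follows for each $\eta$, with (S).

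*Infinite horizon.* Finite cost forces $x(t)\to0$, and then

$$E_\infty=G(y(0))+\tfrac12\int_0^\infty\big((u+h(y))^2+v^2\big)\,dt .$$

So the optimal controls are $u=-h(y)$ and $v=0$, and $V_\infty=G+g(0,0)-g$. Along optimal trajectories $|y|$ and $|z|$ are nonincreasing. The passage through $y=1$ takes time $O(\log(1/\eta))$. On any fixed bounded set, the hypothesis of Theorem 6.1 therefore holds with $\varepsilon=1/5$ and $\tau=O(\log(1/\eta))$.

*Finite horizon.* Start at $x^e$ and let $T$ be large. Consider the following competitor.

1. Wait at $x^e$.
2. Move $y$ to $1$ with $v=0$, by a small initial push followed by $\dot y=h(y)$. This contributes at most $G(1)+\eta$ to $E_T$.
3. Hold $y=1$ for the time $\eta^{-1/2}$ with $v=\eta^{1/2}$. This contributes $\sqrt\eta$ and ends at $(1,1)$.

Hence an optimal trajectory satisfies $E_T+g(x(T))\le G(1)+2\sqrt\eta$.

On the other hand, $E_T\ge G(y(T))+\frac12\int v^2$, and $G(y)+(1-y)^2\ge G(1)-\eta/2$ for all $y$. The last inequality is clear outside $[0,1]$, and on $[0,1]$ it follows from $h(y)\le1-y+\sqrt\eta$. Therefore

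$$\tfrac12\int_0^Tv^2\,dt+(1-z(T))^2\le3\sqrt\eta .$$

For small $\eta$, the coordinate $z$ must thus cross $[1/2,3/4]$. During the crossing $\dot z\le v$, so by the Cauchy–Schwarz inequality it lasts at least $\eta^{-1/2}/96$. This piece of the trajectory lies in a fixed bounded set, and its defect is at most $E_T+G(y(T))$, which is bounded independently of $\eta$.

Thus an exactly optimal trajectory has $\mu_{2\varepsilon}\ge e^{c\tau}$. No bound that is subexponential in $\tau$ and uniform over such families can replace (6.1).

## 7 The constrained and the discrete time case

The proofs above rest on the fact that a state and a costate determine the future. Active constraints destroy this property, and the theorems fail with it.

**Example 7.1:** Let $\dot x=u$ with the constraint $x\in[-1,1]$, let $x^e=0$, and let

$$\ell=\tfrac12u^2+\tfrac12x^2(1-x)+2xu .$$

With $h(x):=x\sqrt{1-x}$ and $g(x):=x^2-\int_0^xh$ we have

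$$J_T=\tfrac12\int_0^T(u+h(x))^2\,dt+g(x(T))-g(x_0),$$

and $g'(x)$ has the sign of $x$. Assumption 2.1 holds with (S).

The function $\bar x(t)=\cosh^{-2}(t/2)$ solves $\dot x=-h(x)$ with $\bar x(0)=1$. Suppose that a finite horizon optimal trajectory exceeded $\bar x$ on a maximal interval. Replacing it there by $\bar x$ would strictly lower the cost. If $x(T)>\bar x(T)$ and the interval contains $T$, this follows from the monotonicity of $g$. Otherwise it follows because distinct solutions of $\dot x=-h(x)$ cannot meet in $(0,1)$.

The same comparison applies from below, with the solution starting at $-1$. Hence all finite horizon optimal trajectories satisfy $|x(t)|\le4e^{-t}$.

Yet $(x,u)=(1,0)$ is an equilibrium with zero cost, so strict dissipativity fails. Infinite horizon optimal trajectories may wait at $1$ for any time before following $\bar x$, so Definition 4.2 fails as well.

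We finally turn to discrete time, the setting of [12]. Let $x^+=f(x,u)$ with arbitrary $C^1$ maps $f$ and $\ell$ on $\mathbb R^n\times\mathbb R^m$. Let $\ell(x,u)\to\infty$ as $|u|\to\infty$, uniformly for bounded $x$, and let $f(x^e,u^e)=x^e$ and $\ell(x^e,u^e)=0$. In all definitions, integrals become sums and measures become cardinalities.

**Assumption 7.2:** (twist condition) For each $(x,p)$ there is at most one pair $(u,p^+)$ with

$$p=\partial_xH(x,p^+,u),\qquad 0=\partial_uH(x,p^+,u). \tag{7.1}$$

This holds if $f=f_0(x)+Bu$ with $Df_0(x)$ invertible and $\ell=\ell_0(x)+r(u)$ with $r$ strictly convex. It also holds for reduced form growth models $f=u$ when $u\mapsto\partial_x\ell(x,u)$ is injective.

**Theorem 7.3:** In discrete time, let Assumption 2.1 hold with (L), and let Assumption 7.2 hold. Then properties (a)–(d) of Theorem 5.5 are equivalent. Moreover, Definition 4.1 implies Definition 4.2, with the constants of Theorem 4.4(iii).

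**Proof.** We first replace Theorem 3.2. Let $(x,u)$ be calibrated on $\{0,\dots,N\}$ for a subsolution $W$. Let $P_k$ be the set of final values $p(k)$ of sequences $p(0),\dots,p(k)$ that satisfy (7.1) along the first $k$ steps.

This is an affine subspace of $\mathbb R^n$. It is nonempty, because $u$ minimizes $J_k+W(x(k))$. Indeed, by the chain rule for Clarke's generalized gradient [1], some $p(k)\in\partial W(x(k))$ generates such a sequence by backward recursion.

The first equation in (7.1) defines an affine map $P_{k+1}\to P_k$, which is injective by Assumption 7.2. Hence $\dim P_k$ is nonincreasing, and the map is onto for all but at most $n$ indices $k$.

Suppose that it is onto, and let $v$ be any calibrated control value at $x(k)$. Appending this step to the first $k$ steps gives a calibrated trajectory. So $v$ solves (7.1) for some $p\in P_k$. By surjectivity, $u(k)$ solves (7.1) for the same $p$. Thus $v=u(k)$.

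We conclude that along any calibrated trajectory the calibrated control value is unique at all but at most $n$ times. This also holds on unbounded intervals, since it holds on every finite subinterval. The exceptional steps cut the trajectory into at most $n+1$ blocks, within which the calibrated continuation is unique. This replaces Theorem 3.2, and it implies Corollary 3.3 as before.

Steps 1–3 of Theorem 4.4, Lemma 5.6 and the proof of the equivalence of (a)–(d) now apply with two changes.

- Equicontinuity is no longer needed. A finite count $\mu_\varepsilon$ for all $\varepsilon$ implies convergence directly, and a small sum of the terms $\rho(|x(k)-x^e|)$ makes each term small.
- In "$(*)\Rightarrow$ (c)", we split the time indices successively into maximal blocks of defect at most $\delta_i$. Each block but the last, together with the following step, has defect greater than $\delta_i$. So there are again at most $1+D/\delta_i$ blocks. $\square$

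The twist condition cannot be omitted.

**Example 7.4:** Let $x^+=u\in\mathbb R$, $x^e=0$ and

$$\ell=Q(x,u)+u^2-x^2,\qquad Q(x,u):=(u-x/2)^2\big((x-1)^2+(u-1)^2\big).$$

Then $J_N+x_0^2=\sum Q+x(N)^2$. Let $U_N(x_0)$ be the minimum of this expression. Halving the state at every step shows that $0\le U_N(x_0)\le4^{-N}x_0^2$.

Assumption 2.1(i) and (ii) are immediate. Condition (L) follows from $V_N(x)=\inf_u\{\ell(x,u)+V_{N-1}(u)\}$, where the relevant $u$ are bounded for bounded $x$.

For any trajectory, let $j$ be the last index with $|x(j)|>1/2$, or $j=0$ if there is none. For $k\ge j$ put $e_k:=x(k+1)-x(k)/2$. Then $Q(x(k),u(k))\ge e_k^2/4$, and

$$x(j)=2^{N-j}x(N)-\sum_{k=j}^{N-1}2^{k+1-j}e_k .$$

The Cauchy–Schwarz inequality gives $U_N(x_0)\ge c\,4^{-N}\min\{x_0^2,1/4\}$. Along optimal trajectories $U_{N-k}(x(k))\le U_N(x_0)$, and therefore

$$\min\{|x(k)|,1/2\}\le C\,2^{-k}|x_0| .$$

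So all finite horizon optimal trajectories have an exponential turnpike at $0$. But $x=u=1$ is an equilibrium with zero cost. As in Example 7.1, both strict dissipativity and Definition 4.2 fail.

## 8 Conclusions

For smooth, unconstrained, control affine problems with cost quadratic in the control, and under Assumption 2.1, the optimal trajectories alone decide whether a problem is strictly dissipative. A pointwise turnpike estimate for one optimal trajectory per initial state, on finite or on infinite horizon, yields a storage function valid along all trajectories. It also yields the robust estimates on which the analysis of receding horizon control relies.

The two horizons are nevertheless not symmetric. Information passes from finite to infinite horizon with at most a factor $n+1$. In the other direction the measure turnpike property can be lost, and for analytic data the time scales can grow exponentially, but no faster. We have shown this loss for a family of problems; whether it occurs for a single analytic problem as $\varepsilon\to0$ remains open. Discounted and infinite dimensional problems are not covered by our results.
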